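# THE EXACT LIMITING ERROR OF A HYBRID METHOD FOR ASYMPTOTICALLY QUASI-NONEXPANSIVE MAPPINGS WITHOUT SEMI-COMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Xu and He studied a hybrid projection scheme on a bounded closed convex subset of a Hilbert space. The scheme seeks the nearest fixed point of a uniformly $L$-Lipschitzian, asymptotically quasi-nonexpansive mapping $S$ that also solves a variational inequality for an inverse-strongly monotone mapping. They proved strong convergence for semi-compact $S$. We determine the worst-case error when semi-compactness is removed. Let $d_S>0$ and $d\ge d_S$ be the distances from the starting point to the fixed point set and to the set of common solutions. For every $L>1$, the supremum of the limiting error over all such problems is exactly $\sqrt{d^2-\sigma^2d_S^2}$. Here $\sigma\in(0,1)$ solves $\sin(\pi\sigma/2)=L\sigma$ if $L<\pi/2$, and $\sigma=0$ otherwise. The lower bound comes from quasi-nonexpansive mappings for which the scheme converges weakly to a point that is not fixed. For $1<L<\pi/2$, we also obtain the best constants in a quantitative demiclosedness principle and in Ma's estimate for the distance to the fixed point set, in the case of one mapping in a Hilbert space.

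*Mathematics Subject Classification.* 47H05, 47H09, 47H10, 47J25.

*Key words and phrases.* Hybrid method, uniformly Lipschitzian mapping, semi-compactness, demiclosedness, variational inequality, best constant.

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, bounded, closed and convex. We write $P_Z$ for the metric projection onto a closed convex set $Z$, $\operatorname{Lip}$ for the least Lipschitz constant, and $\rightharpoonup$ for weak convergence.

Given $\alpha>0$, we call $A:C\to H$ *$\alpha$-inverse-strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. We put
$$VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0\text{ for all }v\in C\}.$$

Let $S:C\to C$ have fixed point set $F(S)$. It is *uniformly $L$-Lipschitzian* if $\operatorname{Lip}(S^n)\le L$ for all $n\ge1$. It is *asymptotically quasi-nonexpansive* if $F(S)\neq\emptyset$ and
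$$\|S^nx-p\|\le k_n\|x-p\|\qquad(x\in C,\ p\in F(S)),$$
where $1\le k_n\to1$. The case $k_n\equiv1$ is that of a *quasi-nonexpansive* mapping. Finally, $S$ is *semi-compact* if every sequence in $C$ with $\|x_n-Sx_n\|\to0$ has a strongly convergent subsequence.

Building on Nakajo and Takahashi [9] and Kim and Xu [6], He, Xu and He [4] introduced the scheme
$$
\begin{cases}
x_0\in C,\\
y_n=P_C(x_n-\lambda_nAx_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)S^ny_n,\\
H_n=\{v\in C:\|z_n-v\|^2\le\|x_n-v\|^2+\theta_n\},\\
W_n=\{v\in C:\langle v-x_n,x_0-x_n\rangle\le0\},\\
x_{n+1}=P_{H_n\cap W_n}x_0,\qquad n\ge0,
\end{cases}\tag{1.1}
$$
where $\theta_n=(1-\alpha_n)(k_n^2-1)(\operatorname{diam}C)^2$. We study it under the following conditions.

**(H1)** $A$ is $\alpha$-inverse-strongly monotone, $S$ is asymptotically quasi-nonexpansive with sequence $\{k_n\}$, and $\Omega=F(S)\cap VI(C,A)\ne\emptyset$.

**(H2)** $\alpha_n\in[0,1)$, $\limsup\alpha_n<1$, and $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$.

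By [4, Theorem 2.1], $x_n\to P_\Omega x_0$ if, in addition, $S$ is uniformly Lipschitzian and semi-compact, $\alpha_n\to0$, and $\{\lambda_n\}$ converges. Kim and Xu [6] need no compactness, but they treat $A=0$ and asymptotically nonexpansive $S$. Bauschke, Chen and Wang [2] dispense with both compactness and demiclosedness for continuous quasi-nonexpansive mappings, by keeping every half-space generated so far.

Our purpose is to find out how much of the theorem of [4] survives without semi-compactness. The function
$$\Lambda(s)=\frac{\sin(\pi s/2)}{s},\qquad 0<s\le1,$$
decreases strictly from $\pi/2$ to $1$. Define $\sigma(L)$ by
$$\Lambda(\sigma(L))=L\quad(1\le L<\pi/2),\qquad \sigma(L)=0\quad(L\ge\pi/2).$$
Fix $L>1$ and $0<d_S\le d$. Theorems 2.3 and 3.3 show that
$$\sup\ \limsup_{n\to\infty}\|x_n-P_\Omega x_0\|=\sqrt{d^2-\sigma(L)^2d_S^2}.\tag{1.2}$$
The supremum is over all Hilbert spaces and all data satisfying (H1) and (H2) such that $S$ is uniformly $L$-Lipschitzian, $\operatorname{dist}(x_0,F(S))=d_S$ and $\operatorname{dist}(x_0,\Omega)=d$. We do not claim that it is attained.

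The closest earlier work concerns the existence of fixed points. Ma [8] and Tingley and Tingley [10] recently proved that a uniformly $L$-Lipschitzian self-mapping of $C$ has a fixed point when $L<\pi/2$. Baillon's example [1] shows that this threshold is sharp. Ma also bounded the distance to $F(S)$, and our upper bound rests on the optimal form of that estimate. The function $\Lambda$, written as $\frac\pi2\frac{\sin R}{R}$, appears in [12] as the fixed point threshold for spherical caps of radius $R$.

We need some facts about means. A *mean* on $C$ is a positive linear functional $\mu$ on the bounded real functions on $C$ with $\mu(1)=1$. Its *barycenter* $b_\mu\in C$ and *deviation* $r_\mu\geq 0$ are defined by
$$\langle b_\mu,y\rangle=\mu_x\langle x,y\rangle\quad(y\in H),\qquad r_\mu^2=\mu_x\|x-b_\mu\|^2,$$
where the subscript indicates the averaged variable. Expanding the square gives
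$$\mu_x\|x-y\|^2=r_\mu^2+\|b_\mu-y\|^2\qquad(y\in H).\tag{1.3}$$
For Lipschitz $S$, we call $\mu$ *invariant* if $\mu(\varphi\circ S)=\mu(\varphi)$ for every Lipschitz function $\varphi$. In that case (1.3) with $y=Sb_\mu$ yields
$$\|Sb_\mu-b_\mu\|\le\operatorname{Lip}(S)\,r_\mu.\tag{1.4}$$
The letter $M$ denotes a fixed Banach limit.

We also need Kirszbraun's theorem [7] with a constraint on the norm. The usual proof adapts as follows.

**Lemma 1.1.** *Let $L\ge1$ and $X\subset\mathbb R^3$. Suppose that $f:X\to\mathbb R^2$ satisfies $\operatorname{Lip}(f)\le L$ and $|f(\xi)|\le|\xi|$. Then $f$ has an extension to $\mathbb R^3$ with the same two properties.*

*Proof.* It suffices to extend $f$ to one further point $\xi$, since we may then add a countable dense set point by point and use continuity. By compactness of closed balls, we may assume $X=\{\xi_1,\dots,\xi_m\}$.

Put $\omega_i=f(\xi_i)$ and $L_i=L$ for $i\ge1$. Put also $\xi_0=0$, $\omega_0=0$ and $L_0=1$. Let $\omega$ minimize
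$$\max_{0\le i\le m}\big(|\omega-\omega_i|^2-L_i^2|\xi-\xi_i|^2\big),$$
and let $\gamma$ be the minimum. Then $\omega=\sum t_i\omega_i$ is a convex combination involving only indices at which the maximum is attained. Otherwise a small move towards the convex hull of those points would decrease the maximum. Hence
$$
\begin{aligned}
\gamma+\sum_{i\geq 0}t_iL_i^2|\xi-\xi_i|^2&=\sum_{0\le i<j}t_it_j|\omega_i-\omega_j|^2\\
&\le\sum_{0\le i<j}t_it_j|\xi_i-\xi_j|^2+(L^2-1)\sum_{1\le i<j}t_it_j|\xi_i-\xi_j|^2\\
&\le\sum_{i\ge0}t_i|\xi-\xi_i|^2+(L^2-1)\sum_{i\ge1}t_i|\xi-\xi_i|^2 .
\end{aligned}
$$
In the first and last steps we used the identity
$$\sum_{i<j}t_it_j|a_i-a_j|^2=\Big(\sum t_i\Big)\sum t_i|a_i|^2-\Big|\sum t_ia_i\Big|^2 .$$
Thus $\gamma\le0$, and we may put $f(\xi)=\omega$. □

## 2. The error theorem

This section contains the upper bound in (1.2). The interpolation of invariant means is taken from [8] and [10], and the final telescoping argument from [8]. We replace the plane curve of [10] by a space curve, whose third coordinate records the motion of the barycenter. We then compare it with the geodesics of a cone.

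**Lemma 2.1.** *Let $s,\eta\in(0,1)$, $c=\sqrt{1-s^2}$ and $L<(1-\eta)\Lambda(s)$. Let $(f,g,h):[0,1]\to[0,\infty)^3$ be $L$-Lipschitz for the Euclidean norm, with $f(0)=0$ and $(f,g,h)(1)=(1,0,0)$. Then, for some $t$,*
$$s\,h(t)+c\sqrt{f(t)^2+g(t)^2}\le c(1-\eta).$$

*Proof.* Suppose not. Put
$$\rho=\sqrt{f^2+g^2},\qquad l=s\rho-ch+c^2(1-\eta)/s.$$
Our assumption gives $sl<\rho$ on $[0,1]$. Moreover, $l(1)=(1-c^2\eta)/s>0$.

Let $t_0<1$ be the largest zero of $\min\{f,l\}$. On $(t_0,1]$ write $f=\rho\sin\psi$ and $g=\rho\cos\psi$, with $0<\psi\le\pi/2$. The function $\Phi=l\sin(s\psi)$ is locally Lipschitz there. By the Cauchy–Schwarz inequality, almost everywhere,
$$(\Phi')^2\le (l')^2+s^2l^2(\psi')^2\le(\rho')^2+(h')^2+\rho^2(\psi')^2\le L^2 .$$
Also
$$0\le\Phi\le\min\{l,\rho\psi\}\le\min\{l,\pi f/2\},$$
so $\Phi(t)\to0$ as $t\downarrow t_0$. Therefore
$$L\ge\Phi(1)=(1-c^2\eta)\Lambda(s)\ge(1-\eta)\Lambda(s),$$
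a contradiction. □

**Theorem 2.2.** *Let $S:C\to C$ be Lipschitz with $\limsup\operatorname{Lip}(S^n)\le L$, where $1\le L<\pi/2$, and put $\sigma=\sigma(L)$. For every invariant mean $\mu$,*
$$\operatorname{dist}(b_\mu,F(S))\le\frac{\sqrt{1-\sigma^2}}{\sigma}\,r_\mu,\tag{2.1}$$
*and*
$$\sigma^2\operatorname{dist}(y,F(S))^2\le\mu_x\|x-y\|^2\qquad(y\in H).\tag{2.2}$$

*Proof.* Fix $0<s<\sigma$, put $c=\sqrt{1-s^2}$, and choose $\eta\in(0,1)$ with $L<(1-\eta)\Lambda(s)$. We claim that for every invariant mean $\mu$ there is an invariant mean $\nu$ such that
$$s\|b_\nu-b_\mu\|+c\,r_\nu\le c(1-\eta)r_\mu.\tag{2.3}$$

Write $b=b_\mu$ and $r=r_\mu$. If $r=0$, take $\nu=\mu$. Otherwise put, for $0\le t\le1$,
$$U_t(n,x)=S^n(b+t(x-b)),\qquad \nu_t(\varphi)=M_n\mu_x\,\varphi(U_t(n,x)).$$
The mean $\nu_t$ is invariant because $M$ is shift invariant. Denote its barycenter and deviation by $b_t$ and $r_t$. Define $m_t(n)\in H$ by $\langle m_t(n),y\rangle=\mu_x\langle U_t(n,x),y\rangle$ for all $y\in H$.

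Give the bounded $H$-valued functions of $(n,x)$ the semi-inner product $M_n\mu_x\langle\cdot,\cdot\rangle$, with seminorm $\|\cdot\|_*$. Consider the decomposition
$$U_t-b=(U_t-m_t)+(m_t-b_t)+(b_t-b).$$
The first term has $\mu$-average zero for each $n$. The second depends on $n$ alone and has $M$-average zero. The third is constant. These conditions define three mutually orthogonal subspaces, which do not depend on $t$.

Denote the seminorms of the three terms by $rf(t)$, $rg(t)$ and $rh(t)$. Then
$$r_t=r\sqrt{f(t)^2+g(t)^2},\qquad\|b_t-b\|=rh(t).$$
We have
$$\|U_t-U_{t'}\|_*^2\le M_n\big(\operatorname{Lip}(S^n)^2\big)\,r^2|t-t'|^2\le L^2r^2|t-t'|^2 .$$
By orthogonality and the reverse triangle inequality, $(f,g,h)$ is therefore $L$-Lipschitz. Since $U_0$ does not depend on $x$, we have $f(0)=0$. Invariance of $\mu$ gives $m_1(n)=b$ and $\mu_x\|S^nx-b\|^2=r^2$ for all $n$, so $(f,g,h)(1)=(1,0,0)$. Lemma 2.1 now gives (2.3) with $\nu=\nu_t$ for some $t$.

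Apply (2.3) repeatedly, starting from $\mu$. The resulting barycenters $b^{(j)}$ and deviations $r^{(j)}$ satisfy
$$r^{(j)}\le(1-\eta)^jr_\mu,\qquad\|b^{(j+1)}-b^{(j)}\|\le\frac cs\big(r^{(j)}-r^{(j+1)}\big).$$
Thus $b^{(j)}$ converges to some $p\in C$ with $\|p-b_\mu\|\le cr_\mu/s$. By (1.4), $Sp=p$. Letting $s\uparrow\sigma$ proves (2.1).

Finally,
$$\sigma\operatorname{dist}(y,F(S))\le\sigma\|y-b_\mu\|+\sqrt{1-\sigma^2}\,r_\mu\le\big(\|y-b_\mu\|^2+r_\mu^2\big)^{1/2},$$
and (2.2) follows from (1.3). □

**Theorem 2.3.** *Assume* (H1) *and* (H2)*. Let $S$ be Lipschitz with $\limsup\operatorname{Lip}(S^n)\le L$, where $1\le L<\infty$. Then the sequence* (1.1) *is well defined, and*
$$\limsup_{n\to\infty}\|x_n-P_\Omega x_0\|^2\le\operatorname{dist}(x_0,\Omega)^2-\sigma(L)^2\operatorname{dist}(x_0,F(S))^2.\tag{2.4}$$

*Proof.* The argument up to (2.7) is standard; compare [4] and [6].

Let $p,p'\in F(S)$ and $y=tp+(1-t)p'$ with $0\le t\le1$. Expanding squares gives
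$$\|S^ny-y\|^2\le(k_n^2-1)\,t(1-t)\|p-p'\|^2\to0 .$$
By continuity, $Sy=y$. So $F(S)$ is closed and convex. The same holds for $VI(C,A)$, which is the fixed point set of the nonexpansive mapping $P_C(I-\lambda A)$ for $0<\lambda\le2\alpha$. Hence $P_\Omega x_0$ exists.

Let $p\in\Omega$ and $\xi_n=\lambda_n(Ax_n-Ap)$. Since $P_C$ is firmly nonexpansive,
$$
\begin{aligned}
\|y_n-p\|^2&\le\|x_n-p-\xi_n\|^2-\|x_n-y_n-\xi_n\|^2\\
&\le\|x_n-p\|^2-(2\alpha/\lambda_n-1)\|\xi_n\|^2-\|x_n-y_n-\xi_n\|^2\\
&\le\|x_n-p\|^2-\gamma\|x_n-y_n\|^2,
\end{aligned}
$$
where $\gamma=\frac12\min\{1,\,2\alpha/\sup\lambda_n-1\}>0$. Consequently
$$\|z_n-p\|^2\le\|x_n-p\|^2+\theta_n-\gamma(1-\alpha_n)\|x_n-y_n\|^2.\tag{2.5}$$
Thus $\Omega\subset H_n$. We have $W_0=C$, and $H_n\cap W_n\subset W_{n+1}$ by the characterization of the projection. By induction, $\Omega\subset H_n\cap W_n$ and the sequence is well defined.

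The definition of $W_n$ gives
$$\|v-x_n\|^2\le\|v-x_0\|^2-\|x_n-x_0\|^2\qquad(v\in W_n).\tag{2.6}$$
Taking $v=x_{n+1}$, we see that $\|x_n-x_0\|$ increases to a finite limit $R$ and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in H_n$, we get $z_n-x_n\to0$. Then (H2) gives $S^ny_n-x_n\to0$, and (2.5) gives $x_n-y_n\to0$.

As $L'=\sup_n\operatorname{Lip}(S^n)$ is finite, it follows that $S^nx_n-x_n\to0$. Hence
$$\|Sx_n-x_n\|\le L'\|x_n-S^nx_n\|+(1+L')\|x_{n+1}-x_n\|+\|S^{n+1}x_{n+1}-x_{n+1}\|\to0.\tag{2.7}$$

By (2.7), the mean $\mu(\varphi)=M_n\varphi(x_n)$ is invariant. If $L<\pi/2$, then (2.2) with $y=x_0$ gives
$$R\ge\sigma(L)\operatorname{dist}(x_0,F(S)).$$
This inequality is trivial if $L\ge\pi/2$. Taking $v=P_\Omega x_0$ in (2.6) proves (2.4). □

**Remark 2.4.** If $L=1$, the scheme converges strongly. Indeed, choose a subsequence with $x_{n_j}\rightharpoonup w$ and $\lambda_{n_j}\to\lambda$. The mean $M_j\varphi(x_{n_j})$ has barycenter $w$, and it is invariant for both $S$ and $P_C(I-\lambda A)$. Since $\sigma(1)=1$, inequality (2.1) gives $w\in\Omega$. So $R\ge\operatorname{dist}(x_0,\Omega)$, and (2.6) gives $x_n\to P_\Omega x_0$. For $A=0$ this recovers the theorem of Kim and Xu [6].

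## 3. The sharpness theorem

We now show that (2.4) cannot be improved for any $L>1$. As in Baillon's example [1], our mapping sends its domain into a surface on which it acts as a shift. Here the surface is a cone. We first construct a retraction onto it, then prescribe the iterates of (1.1), and finally modify the mapping so that it produces them.

Fix $s\in(0,1)$, and put $c=\sqrt{1-s^2}$ and $\beta=\pi s/2$. Let
$$E=\mathbb R\oplus\ell^2(\mathbb Z),\qquad e=(1,0),\qquad K=\{(h,v)\in E:c\|v\|\le sh\}.$$
For a unit vector $u\in\ell^2(\mathbb Z)$, put $q(u)=(c^2,scu)$. Then $\|q(u)\|=c$, $\|q(u)-e\|=s$, and
$$\langle q(u),q(u)-e\rangle=0,\qquad\langle x,q(u)-e\rangle\le0\quad(x\in K).\tag{3.1}$$
The boundary $\partial K$ consists of the points $\tau q(u)$ with $\tau\ge0$. Hence
$$\|x-e\|\ge s\qquad(x\in\partial K).\tag{3.2}$$
With inequalities and absolute values of sequences taken coordinatewise, put
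$$\Sigma=\{(h,v)\in\partial K:h\le c^2,\ v\ge0\},\qquad J(h,v)=(h,|v|).$$
The mapping $J$ is nonexpansive and preserves norms. Let $V$ be the bilateral shift, acting on $E$ through the second component. It is an isometry with $V\Sigma=\Sigma$, and its only fixed point in $\Sigma$ is $0$.

**Lemma 3.1.** *For every unit vector $u_1\ge0$ there is a mapping $B:E\to\Sigma$ such that $\operatorname{Lip}(B)\le\Lambda(s)$, $\|Bx\|\le\|x\|$ on $E$, $Bx=x$ on $\Sigma$, and $Bx=q(u_1)$ on the segment $[e,q(u_1)]$.*

*Proof.* Write $\Lambda=\Lambda(s)$. Since $\phi\cot\phi$ decreases on $(0,\pi/2]$, the ratio $\sin(s\phi)/\sin\phi$ increases there. In particular,
$$s\sin\phi\le\sin(s\phi)\le s\Lambda\sin\phi\qquad(0\le\phi\le\pi/2).\tag{3.3}$$

In $\mathbb R^3$ consider the points
$$p(r,\psi)=r(c,\,s\cos\psi,\,s\sin\psi),\qquad0\le r\le c,\quad|\psi|\le\pi/2,$$
and the segment $X=\{p(c,0)+\delta\nu:0\le\delta\le s\}$, where $\nu=(s,-c,0)$. This segment joins $p(c,0)$ to $(1,0,0)$. Define a complex-valued function by
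$$f(p(r,\psi))=r\exp(is\psi),\qquad f=c\ \text{ on }X.$$
Since $\nu\perp p(c,0)$, we have $|f(\xi)|\le|\xi|$. We check that $\operatorname{Lip}(f)\le\Lambda$.

For $p=p(r,\psi)$, $p'=p(r',\psi')$ and $\phi=|\psi-\psi'|/2$, we have
$$
\begin{aligned}
|p-p'|^2&=(r-r')^2+4rr's^2\sin^2\phi,\\
|f(p)-f(p')|^2&=(r-r')^2+4rr'\sin^2(s\phi).
\end{aligned}
$$
Thus (3.3) gives
$$|p-p'|\le|f(p)-f(p')|\le\Lambda|p-p'|.\tag{3.4}$$

Next let $\xi\in X$, $p=p(r,\psi)$ and $\phi=|\psi|/2\le\pi/4$. Since $\langle\nu,p\rangle=2rsc\sin^2\phi$,
$$
\begin{aligned}
|p-\xi|^2&\ge|p-p(c,0)|^2-\langle\nu,p\rangle^2\\
&=(r-c)^2+4rcs^2\sin^2\phi\,(1-rc\sin^2\phi)\\
&\ge(r-c)^2+2rcs^2(1+s^2)\sin^2\phi.
\end{aligned}
$$
The monotonicity of $\sin(s\phi)/\sin\phi$ gives
$$|f(p)-f(\xi)|^2\le(r-c)^2+8rc\sin^2(\beta/2)\sin^2\phi.$$
By convexity, $\tan(\beta/2)=\tan(\pi s/4)\le s$. Hence
$$4\sin^2(\beta/2)=\sin^2\beta\,\big(1+\tan^2(\beta/2)\big)\le\Lambda^2s^2(1+s^2),$$
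and so $|f(p)-f(\xi)|\le\Lambda|p-\xi|$.

Extend $f$ to $\mathbb R^3$ by Lemma 1.1. Replace the extension by
$$\tfrac12\Big(f(h,b,t)+\overline{f(h,b,-t)}\Big),$$
and then compose with the projection onto the convex sector $\{r\exp(i\phi):0\le r\le c,\ |\phi|\le\beta\}$. These operations preserve the prescribed values and both bounds. The resulting function, still denoted by $f$, is real when $t=0$. Therefore $|\operatorname{Im}f(h,b,t)|\le\Lambda|t|$.

Define $g=(g_1,g_2,g_3):\mathbb R^3\to\mathbb R^3$ by $g(\xi)=p(r,\psi)$ when $f(\xi)=r\exp(is\psi)$ with $|\psi|\le\pi/2$. By (3.3) and (3.4),
$$\operatorname{Lip}(g)\le\Lambda,\qquad|g(\xi)|\le|\xi|,\qquad|g_3(h,b,t)|\le\Lambda|t|.$$
Write $x\in E$ as $x=(h,bu_1+tv)$, where $t\ge0$ and $v$ is a unit vector orthogonal to $u_1$. With $\xi=(h,b,t)$, put
$$B_0x=\big(g_1(\xi),\ g_2(\xi)u_1+g_3(\xi)v\big).$$
This is well defined when $t=0$, since then $g_3(\xi)=0$. For two points $x,x'$,
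$$
\begin{aligned}
\|B_0x-B_0x'\|^2&=|g(\xi)-g(\xi')|^2+g_3(\xi)g_3(\xi')\|v-v'\|^2\\
&\le\Lambda^2\big(|\xi-\xi'|^2+tt'\|v-v'\|^2\big)=\Lambda^2\|x-x'\|^2.
\end{aligned}
$$
If $x\in\Sigma$, then $b\ge0$. So $\xi$ is one of the points $p(r,\psi)$, and $B_0x=x$. If $x\in[e,q(u_1)]$, then $\xi\in X$ and $B_0x=q(u_1)$. Thus $B=JB_0$ has all the required properties. □

The iterates will first move straight towards $q(u_1)$. They will then drift along a curve through successive orthonormal vectors, a device also used by Hundal [5].

**Lemma 3.2.** *Let $0<\kappa\le1/2$, and let $\{u_j\}_{j\ge1}$ be an orthonormal sequence of nonnegative vectors. There are an integer $N$, positive numbers $1=\delta_1>\delta_2>\cdots\to0$, unit vectors $v_n\ge0$ and points $z_n\in\Sigma$ such that, with*
$$q_n=q(v_n),\qquad x_n=q_n+\delta_n(e-q_n)\qquad(n\ge1),$$
*the following hold.*

(a) *$v_n=u_1$ for $n\le N$, and $\delta_N\le\kappa/2$.*

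(b) *$\|z_n-q_n\|\le2\kappa s\delta_n$, and $\|x_m-x_n\|\ge s\delta_n/2$ for $m>n$.*

(c) *$x_{n+1}$ is the projection of $e$ onto*
$$\{w\in E:\|z_n-w\|\le\|x_n-w\|,\ \langle w-x_n,e-x_n\rangle\le0\}.$$

(d) *The vectors $v_n$ and the second components of the $z_n$ are finite combinations of the $u_j$, and each $u_j$ occurs for only finitely many $n$. Neither the coefficients nor the numbers $\delta_n$ depend on the choice of $\{u_j\}$.*

*Proof.* Choose $N$ so that $\varepsilon=2^{1-N}\le\min\{c^2,\kappa^2/32\}$. Put
$$\delta_n=2^{1-n}\quad(n\le N),\qquad\delta_n=\frac{16\varepsilon}{n-N+16}\quad(n\ge N),\qquad\rho_n=1-\delta_n.$$
For $n\ge N$ we have $\delta_n-\delta_{n+1}=\delta_n/(n-N+17)$, and therefore
$$\delta_n^2/\kappa^2\le\delta_n-\delta_{n+1}\le\delta_n/16.\tag{3.5}$$

Define a curve of unit speed by
$$\gamma\big((j-1)\pi/2+\phi\big)=\cos\phi\;u_j+\sin\phi\;u_{j+1}\qquad(j\ge1,\ 0\le\phi\le\pi/2).$$
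For fixed $t$, the distance $\|\gamma(t')-\gamma(t)\|$ is continuous and nondecreasing in $t'\ge t$, and it runs from $0$ to $\sqrt2$. Put $t_n=0$ for $n\le N$. For $n\ge N$, choose $t_{n+1}>t_n$ with
$$c^2\|\gamma(t_{n+1})-\gamma(t_n)\|^2=2(1-\rho_n/\rho_{n+1}).\tag{3.6}$$
This is possible because the right side is at most $2\varepsilon\le2c^2$. Put $v_n=\gamma(t_n)$; then (a) holds. By (3.5) and (3.6), $t_{n+1}-t_n\ge\delta_n$ for $n\ge N$. Hence $t_n\to\infty$.

Since $x_n-e=\rho_n(q_n-e)$,
$$\|x_m-x_n\|^2=s^2\big[(\rho_m-\rho_n)^2+\rho_m\rho_nc^2\|v_m-v_n\|^2\big].$$
This is nondecreasing in $m\ge n$. Put $\Delta_n=\|x_{n+1}-x_n\|$. For $n<N$ we have $\Delta_n=s\delta_n/2$. For $n\ge N$, (3.6) gives
$$\Delta_n^2=s^2(\rho_{n+1}^2-\rho_n^2)=\|x_{n+1}-e\|^2-\|x_n-e\|^2,\tag{3.7}$$
and then (3.5) gives
$$s\delta_n\le\kappa\Delta_n,\qquad\Delta_n^2\le s^2\delta_n/8.\tag{3.8}$$
This proves the second assertion of (b).

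For $n<N$, take $z_n=q(u_1)$. Then $x_{n+1}=(x_n+z_n)/2$, and $e,x_n,x_{n+1},z_n$ lie on a line in this order. So (b) and (c) hold for these $n$.

Now let $n\ge N$. By (3.7), the vectors
$$\mathbf n=(q_n-e)/s,\qquad\mathbf t=(x_{n+1}-x_n)/\Delta_n$$
are orthonormal. For $0\le b\le s\delta_n$ put
$$a=\Delta_n-\sqrt{\Delta_n^2-b^2},\qquad z(b)=x_n+b\,\mathbf n+a\,\mathbf t.$$
Then $\|z(b)-x_{n+1}\|=\Delta_n$ and, by (3.8),
$$\frac{b^2}{2\Delta_n}\le a\le\frac{b^2}{\Delta_n}\le\kappa s\delta_n.\tag{3.9}$$
The point $z(0)=x_n$ is interior to $K$. The point $z(s\delta_n)=q_n+a\mathbf t$ is orthogonal to $\mathbf n$, so by (3.1) it is not interior to $K$. Let $b>0$ be the least value with $z(b)\in\partial K$, and put $z_n=z(b)$.

By (3.2), $s\le\|z_n-e\|\le s\rho_n+b+a$. Hence $0\le s\delta_n-b\le a$, and
$$\|z_n-q_n\|\le2a\le2\kappa s\delta_n,\qquad b\ge s\delta_n/2.\tag{3.10}$$
This completes the proof of (b).

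Next,
$$z_n-e=\Big[\rho_n\Big(1-\frac a{\Delta_n}\Big)+\frac bs\Big](q_n-e)+\frac{a\rho_{n+1}}{\Delta_n}(q_{n+1}-e).$$
Both coefficients are nonnegative. Their sum is at least $1$, because $\|z_n-e\|\ge s$. So the first component of $z_n$ is at most $c^2$, and the second is a nonnegative combination of $v_n$ and $v_{n+1}$. Thus $z_n\in\Sigma$. The choices of coefficients used only the orthonormality of $\{u_j\}$, and $t_n\to\infty$. Hence (d) holds.

Finally, $x_{n+1}$ lies on the boundary of both half-spaces in (c). They can therefore be written as
$$\langle w-x_{n+1},z_n-x_n\rangle\ge0,\qquad\langle w-x_{n+1},\mathbf n\rangle\ge0.$$
We have
$$x_{n+1}-e=\frac{\Delta_n}{a}(z_n-x_n)+\Big(s\rho_n-\frac{\Delta_nb}{a}\Big)\mathbf n.$$
By (3.8)–(3.10),
$$\frac{\Delta_nb}{a}\le\frac{2\Delta_n^2}{b}\le\frac s2\le s\rho_n,$$
so both coefficients are nonnegative. Hence $\langle w-x_{n+1},x_{n+1}-e\rangle\ge0$ for every $w$ in the intersection. This proves (c). □

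**Theorem 3.3.** *Let $L>1$, $\sigma(L)<s<1$ and $0<d_S\le d$. There are a bounded closed convex set $C$ in a separable Hilbert space, a quasi-nonexpansive, uniformly $L$-Lipschitzian mapping $S:C\to C$, a $1$-inverse-strongly monotone mapping $A$, and a point $x_0\in C$ with*
$$\operatorname{dist}(x_0,F(S))=d_S,\qquad\operatorname{dist}(x_0,\Omega)=d,$$
*such that the following holds. For $k_n\equiv1$, $\alpha_n\equiv0$ and any positive $\lambda_n$, the sequence* (1.1) *converges weakly to a point outside $F(S)$, has no strongly convergent subsequence, and satisfies*
$$\lim_{n\to\infty}\|x_n-P_\Omega x_0\|^2=d^2-s^2d_S^2 .$$
*One can take $A=I-P_Z$ for a closed convex set $Z\subset C$, and $A=0$ if $d=d_S$.*

*Proof.* By scaling, we may assume $d_S=1$. Since $\Lambda(s)<L$, we can choose $\kappa\in(0,1/2]$ with
$$(1+\kappa/c)\Lambda(s)+65\kappa/s\le L.\tag{3.11}$$

*Step 1: choice of the vectors $u_j$.* Apply Lemma 3.2 to the normalized indicator functions $u_j$ of disjoint intervals in $\mathbb Z$, of lengths $l_j$. We have $\|V^{-n}u_j-u_j\|^2\le2n/l_j$. By (d), the lengths can be chosen so large that
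$$\|V^{-n}u_j-u_j\|\le2^{-j}\kappa s\delta_n$$
whenever $u_j$ occurs in $z_n$. The coefficients of $z_n$ are at most $1$ in absolute value. Hence, by (b), the points $w_n=V^{-n}z_n\in\Sigma$ satisfy
$$\|w_n-q_n\|\le3\kappa s\delta_n.\tag{3.12}$$
Let $B$ be the mapping of Lemma 3.1 for this $u_1$.

*Step 2: sending $x_n$ to $q_n$.* For $x=(h,v)\in K$ define
$$Gx=P_K\Big(x+\frac\kappa c\big(-s\|v\|,\,cv\big)\Big).$$
Then $\operatorname{Lip}(G)\le1+\kappa/c$.

Write $v=\|v\|u$ with $\|u\|=1$. There is an orthogonal decomposition $x=\tau q(u)+\delta(e-q(u))$ with $\tau,\delta\ge0$, and $\delta=0$ when $x\in\partial K$. By (3.1),
$$Gx=\tau q(u)+\max\Big\{\delta-\frac{\kappa\|v\|}{sc},\,0\Big\}\,(e-q(u)).$$
Thus $\|Gx\|\le\|x\|$, and $G$ is the identity on $\Sigma$. Also
$$Gx_n=q_n+\max\{\delta_n-\kappa(1-\delta_n),0\}\,(e-q_n).$$
By (a), this point belongs to $[e,q(u_1)]$ for $n\le N$ and equals $q_n$ for $n\ge N$. Consequently
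$$BGx_n=q_n\qquad(n\ge1).\tag{3.13}$$

*Step 3: sending $q_n$ to $w_n$.* Write $w_n=\tau_nq(v_n')$ with $0\le\tau_n\le1$ and $\|v_n'\|=1$. By (3.12),
$$1-\tau_n\le\|\tau_nv_n'-v_n\|\le3\kappa\delta_n/c.$$
So $\|v_n'-v_n\|\le6\kappa\delta_n/c$, and the angle $\omega_n$ between $v_n$ and $v_n'$ is at most $10\kappa\delta_n/c$.

Choose a plane in $\ell^2(\mathbb Z)$ containing $v_n$ and $v_n'$. For $0\le t\le1$, let $R_n(t)$ rotate this plane through the angle $t\omega_n$, from $v_n$ towards $v_n'$, and fix its orthogonal complement in $E$. The linear operators
$$\Gamma_n(t)=(1-t+t\tau_n)R_n(t)$$
have norm at most $1$ and satisfy $J\Gamma_n(t)\Sigma\subset\Sigma$. Moreover,
$$\Gamma_n(0)=I,\qquad\Gamma_n(1)q_n=w_n,\qquad\|\Gamma_n(t)-\Gamma_n(t')\|\le\frac{13\kappa\delta_n}{c}|t-t'|.$$

Let $O_n$ be the closed ball with center $x_n$ and radius $s\delta_n/5$. These balls are pairwise disjoint by (b). They do not meet $\Sigma$, by (3.2) and the equality $\|x_n-e\|=s(1-\delta_n)$. Put
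$$\Gamma(x)=\Gamma_n\Big(1-\frac{5\|x-x_n\|}{s\delta_n}\Big)\qquad(x\in O_n),$$
and put $\Gamma(x)=I$ outside all the balls.

On each ball, $\Gamma$ is Lipschitz in the operator norm with constant $65\kappa/(sc)$, and $\Gamma=I$ on its boundary. The same constant is valid on all of $E$. To see this for two points not in a common ball, split the segment between them where it leaves the balls, if any, that contain its endpoints.

*Step 4: the mapping.* Let $C_0=\{x\in K:\|x\|\le1\}$, and define
$$S_0x=VJ\big(\Gamma(x)BGx\big)\qquad(x\in C_0).$$
Then $S_0(C_0)\subset\Sigma\subset C_0$, and $S_0=V$ on $\Sigma$. It follows that
$$S_0^n=V^{n-1}S_0\quad(n\ge1),\qquad F(S_0)=\{0\}.$$
Since $\|S_0x\|\le\|x\|$, the mapping $S_0$ is quasi-nonexpansive. As $\|BGx\|\le c$, (3.11) gives
$$\operatorname{Lip}(S_0^n)=\operatorname{Lip}(S_0)\le\operatorname{Lip}(BG)+c\operatorname{Lip}(\Gamma)\le L.$$
By (3.13),
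$$S_0^nx_n=V^nw_n=z_n\qquad(n\ge1).\tag{3.14}$$

*Step 5: the variational inequality.* Let $H=\mathbb R\oplus E$, and identify $E$ with $\{0\}\times E$. Put $D=\sqrt{d^2-1}$ and
$$C=[0,D]\times C_0,\qquad S(t,x)=(t,S_0x),\qquad x_0=e.$$
Then $S$ is quasi-nonexpansive and uniformly $L$-Lipschitzian, with $F(S)=[0,D]\times\{0\}$. Let
$$Z=\{(t,h,v)\in C:c^2t+Dh\ge c^2D\},\qquad A=I-P_Z.$$
The mapping $A$ is firmly nonexpansive, that is, $1$-inverse-strongly monotone. It vanishes on $C$ if $D=0$.

Clearly $Z\subset VI(C,A)$. Conversely, if $y\in VI(C,A)$ and $p\in Z$, then $\|Ay\|^2\le\langle Ay,y-p\rangle\le0$. So $VI(C,A)=Z$ and $\Omega=\{(D,0,0)\}$. The distances from $x_0$ to $F(S)$ and $\Omega$ are therefore $1$ and $d$.

The points $x_n$ of Lemma 3.2 lie in $C_0$ and have $h\ge c^2$. Hence they lie in $Z$, and $P_C(x_n-\lambda_nAx_n)=x_n$. Since $S^0=I$, step $n=0$ of (1.1) gives $x_1=e$. Now (3.14) and (c) show by induction that (1.1) generates exactly the sequence of Lemma 3.2. Intersecting the half-spaces with $C$ does not change the projection, because $x_{n+1}\in C$.

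By (d), $v_n\rightharpoonup0$, and we also have $x_n-q_n\to0$. Therefore
$$x_n\rightharpoonup c^2e\notin F(S),\qquad\|x_n-c^2e\|\to sc>0 .$$
In particular, no subsequence converges strongly. Finally,
$$\|x_n-P_\Omega x_0\|^2=D^2+\|x_n\|^2\to D^2+c^2=d^2-s^2 .\qquad\square$$

**Remark 3.4.** Letting $s\downarrow\sigma(L)$ in Theorem 3.3 and using Theorem 2.3, we obtain (1.2). With $\lambda_n\equiv1$, the examples satisfy every hypothesis of [4, Theorem 2.1] except semi-compactness.

For $A=0$, the supremum of the ratio of the limiting error to the initial error is $\sqrt{1-\sigma(L)^2}$. It is asymptotic to $\sqrt{2(L-1)}$ as $L\downarrow1$, equals $\sqrt3/2$ at $L=\sqrt2$, and first reaches $1$ at $L=\pi/2$.

For general $A$, the quotient $d_S/d$ can be arbitrarily small. The same supremum then equals $1$ for every $L>1$, although it is $0$ for $L=1$ by Remark 2.4.

## 4. Applications

We give two consequences of the preceding sections. For an asymptotically nonexpansive mapping, weak limits of approximate fixed point sequences are fixed points; this is the demiclosedness principle (see [11]). The first consequence measures how far the principle can fail for a uniformly Lipschitzian mapping. No quasi-nonexpansiveness is assumed in the two inequalities.

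**Theorem 4.1.** *Let $S:C\to C$ be uniformly $L$-Lipschitzian, where $1\le L<\pi/2$, and put $\sigma=\sigma(L)$.*

(i) *If $w_n\in C$, $w_n\rightharpoonup w$ and $\|w_n-Sw_n\|\to0$, then*
$$\operatorname{dist}(w,F(S))\le\frac{\sqrt{1-\sigma^2}}{\sigma}\liminf_{n\to\infty}\|w_n-w\|.$$

(ii) *For every $x\in C$,*
$$\operatorname{dist}(x,F(S))\le\frac1\sigma\big(M_n\|S^nx-x\|^2\big)^{1/2}.$$

*For each $L\in(1,\pi/2)$ there is a quasi-nonexpansive, uniformly $L$-Lipschitzian mapping for which equality occurs in both* (i) *and* (ii)*, with nonzero sides.*

*Proof.* For (i), pass to a subsequence along which the lower limit is a limit, and apply (2.1) to the invariant mean $M_n\varphi(w_n)$. For (ii), apply (2.2) with $y=x$ to the invariant mean $M_n\varphi(S^nx)$.

For the last assertion, take $s=\sigma$ in Lemma 3.1, and let $S=VB$ on the closed unit ball of $E$. Then $S^n=V^nB$, so $S$ is uniformly $L$-Lipschitzian. Also $F(S)=\{0\}$ and $\|Sx\|\le\|x\|$.

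We have $\|S^ne-e\|=\|q(V^nu_1)-e\|=s$ for all $n\ge1$, while $\operatorname{dist}(e,F(S))=1$. This is equality in (ii).

Let $v_n$ be the normalized indicator function of $\{1,\dots,n\}$, and put $w_n=q(v_n)$. Then $w_n-Sw_n\to0$, $w_n\rightharpoonup w=c^2e$ and $\|w_n-w\|=sc$. Since $\operatorname{dist}(w,F(S))=c^2$, this is equality in (i). □

**Remark 4.2.** Ma [8, Theorem 4] proved (ii) with $\sqrt{1-(2L/\pi)^2}$ in place of $\sigma$, in the wider setting of semigroup actions on CAT(0) spaces. For one mapping in a Hilbert space, (ii) is strictly stronger for every $L\in[1,\pi/2)$. Indeed, with $\beta=\pi\sigma/2$,
$$\Big(\frac{2L}{\pi}\Big)^2=\Big(\frac{\sin\beta}{\beta}\Big)^2\ge1-\frac{\pi^2\sigma^2}{12}>1-\sigma^2 .$$

The second consequence concerns the common fixed point scheme of [4, Theorem 3.1]. Recall that $T:C\to C$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if
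$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$
Equivalently, $I-T$ is $\frac{1-k}2$-inverse-strongly monotone (see [3]).

**Theorem 4.3.** *Let $L>1$, and let $S:C\to C$ be uniformly $L$-Lipschitzian and asymptotically quasi-nonexpansive. Let $T:C\to C$ be $k$-strictly pseudocontractive, with $\Omega=F(S)\cap F(T)\neq\emptyset$. Assume* (H2) *with $2\alpha=1-k$, and generate $\{x_n\}$ by* (1.1) *with*
$$y_n=(1-\lambda_n)x_n+\lambda_nTx_n.$$
*Then* (2.4) *holds. For prescribed values $0<\operatorname{dist}(x_0,F(S))\le\operatorname{dist}(x_0,\Omega)$, its right side cannot be decreased, even if $S$ is quasi-nonexpansive and $T$ is a metric projection.*

*Proof.* Take $A=I-T$. Testing the variational inequality at $u$ with $v=Tu$ shows that $VI(C,A)=F(T)$. Since $0<\lambda_n<1$, the point $x_n-\lambda_nAx_n$ lies in $C$ and equals $y_n$. Thus Theorem 2.3 applies. Sharpness follows from Theorem 3.3 with $T=P_Z$. □
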